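\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\lqqd}{\hfill $\square$\par\medskip}
\newcommand{\pf}{\noindent\textbf{Proof.-} }
\newcommand{\Z}{{\mathbb{Z}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{On the nilpotency class and derived length of controllable group codes with abelian information group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The branch group of a homomorphic encoder is an extension of an information group $U$ by a state group $S$. If $U$ has prime order and the encoder is controllable, meaning that any state can be steered to any other, then $S$ is known to be elementary abelian. Arpasi asked, for abelian extensions, what happens when $U$ is $\Z_p^n$ or a cyclic group of composite order.

We allow non-abelian extensions and determine how much commutativity survives in controllable encoders with any number of states. If $U$ is cyclic, of any order, then $S$ and the code are metabelian. For $U=\Z_{p^n}$ with $n\geq2$, the largest possible nilpotency class is $2$ when $p$ is odd and $n$ when $p=2$. For $U=\Z_p^n$ the largest class is $n$ and the largest derived length is $\lfloor\log_2n\rfloor+1$. The state group is forced to be abelian exactly when $U$ is cyclic of an order $m$ with $\gcd(m,\varphi(m))=1$. Finally, an abelian information group with $3d$ generators can produce derived length $d$.
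\end{abstract}

\textbf{keywords} Group Code, Homomorphic Encoder, Control, Nilpotency Class, Derived Length.

\section{Introduction}

A convolutional encoder over a field has a vector space of inputs and a vector space of states. In the theory of group codes \cite{trott,loeliger} these become finite groups $U$ and $S$, and the encoder becomes a wide-sense homomorphic encoder (WSHE). Its branches form an extension $G=U\boxtimes S$. This extension can be non-abelian when $U$ is abelian, because an earlier input can act on a later one. Control limits this freedom, since every state must be built from successive inputs.

For $U=\Z_p$ no freedom is left. Arpasi \cite{arpasi} showed that an abelian extension $\Z_p\boxtimes S$ can be controllable only if $S\cong\Z_p^j$, and he treated the non-abelian extensions in \cite{arpasi11}. In symbolic dynamics, Kitchens \cite{kitchens} had shown that a transitive group shift of entropy $\log p$ is isomorphic to the full shift on $\Z_p$. The paper \cite{arpasi} ends by asking for the structure of $S$ in abelian extensions with $U$ elementary abelian or cyclic. We study the same two families without assuming that the extension is abelian.

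The closest general results that we know are the following. Mackenthun \cite[Corollary 14]{mackenthun} showed that $G$ is solvable when $U$ is abelian. His series bounds the derived length by one more than the controllability index, so the bound grows with the memory. Gl\"ockner and Willis proved that locally pro-$p$ contraction groups are nilpotent \cite{gw2} and computed their composition length in the torsion case \cite[Lemma 4.13]{gw1}. It follows readily that $|U|=p^n$ forces class at most $n$, and we claim no novelty for that upper bound. We show that it is attained by some abelian groups $U$, and that for cyclic $U$ there are bounds independent of both $|U|$ and the memory.

The work is arranged as follows.\\
\underline{Section 2} fixes the definitions and gives three constructions of controllable encoders.\\
\underline{Section 3} filters the paths of an encoder by their starting time.\\
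\underline{Section 4} proves the main upper bound: for a controllable WSHE with cyclic $U$, the group $G$ is metabelian and its Sylow subgroups of odd order have class at most two (Theorem \ref{theo:cyclic}).\\
\underline{Section 5} shows where such conclusions stop. For controllable WSHEs we prove:
\begin{itemize}
\item The state group is forced to be abelian if and only if $U\cong\Z_m$ with $\gcd(m,\varphi(m))=1$ (Theorem \ref{theo:abelian}).
\item For $U=\Z_{p^n}$, $p$ odd, three explicit laws characterize the sections of the possible state groups (Theorem \ref{theo:sections}).
\item Class $n$ is attained by $\Z_p^n$ and by every abelian group of order $2^n$. For odd $p$, the only abelian $p$-groups that force class at most two are the cyclic ones and $\Z_p^2$ (Theorem \ref{theo:class}).
\item Two generators already allow derived length three, and the derived length can grow linearly with the number of generators of an abelian $U$ (Theorem \ref{theo:rank}).
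\end{itemize}

\section{Homomorphic encoders and their trellises}

We write $[x,y]=x^{-1}y^{-1}xy$, and $H'$ for the commutator subgroup of $H$. The group $H$ is \textit{metabelian} if $H'$ is abelian. A \textit{section} of $H$ is a quotient of a subgroup, and a \textit{law} of $H$ is an identity satisfied by all its elements. The letter $p$ denotes a prime and $\varphi$ is Euler's function.

\begin{definition}
A WSHE \cite{arpasi,loeliger} consists of finite groups $G,S,Y$, surjective homomorphisms $\pi,\nu:G\to S$, and a homomorphism $\omega:G\to Y$ such that $(\pi,\omega,\nu)$ is injective. Its information group is $U=\ker\pi$, its branch group is $G=U\boxtimes S$, and its state group is $S$. \lqqd
\end{definition}

A branch $g\in G$ leads from the state $\pi(g)$ to the state $\nu(g)$. The \textit{paths} form the group
\[
X=\{x\in G^{\Z}\;;\;\nu(x_k)=\pi(x_{k+1})\mbox{ for all }k\}.
\]
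The code $\mathcal C$ is obtained by applying $\omega$ to each coordinate. Every finite path extends to an element of $X$, because $\pi$ and $\nu$ are onto.

\begin{definition}\label{def:control}
The WSHE is \textbf{controllable} if, for some $L$, every state can be joined to every state by a path of $L$ branches. \lqqd
\end{definition}

When distinct paths give distinct codewords, as is assumed in \cite{arpasi}, this is equivalent to controllability of $\mathcal C$. Every law of $G$ holds in $S$ and in $\mathcal C$, so upper bounds need to be proved only for $G$. In all our constructions $Y=G$ and $\omega$ is the identity. Then $\mathcal C=X$ is a controllable code with exactly the laws of $G$.

\begin{example}\label{ex:semi}
Let $\alpha$ be an automorphism of an abelian group $U$ with $\alpha^h=1$. Let $\tau:U\to\Z_h$ be a surjective homomorphism with $\tau\alpha=\tau$. Put
\[
G=U\rtimes_\alpha\Z_h,\qquad S=\Z_h,\qquad \pi(u,s)=s,\qquad \nu(u,s)=\tau(u).
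\]
\end{example}
The invariance of $\tau$ makes $\nu$ a homomorphism, and this WSHE is controllable with $L=1$. For $c\geq1$, the $(c+1)$-th term of the lower central series of $G$ is $(\alpha-1)^cU$.

\begin{example}\label{ex:ut}
Let $G$ and $S$ be the groups of upper unitriangular matrices over $\Z_p$ of sizes $n+1$ and $n$. Let $\pi$ take the upper left $n\times n$ block, and let $\nu$ take the lower right one.
\end{example}
Here $U\cong\Z_p^n$ is given by the last column. To join states $s$ and $s'$, slide a window of size $n+1$ down the diagonal of the block matrix $\mathrm{diag}(s,s')$. So this WSHE is controllable. It is well known that $G$ has class $n$ and derived length $\lfloor\log_2n\rfloor+1$.

The third construction is a variant of the higher block presentation \cite{lind}. It reveals the layers of each input at different times.

\begin{lemma}\label{lem:delay}
Consider a controllable WSHE and normal subgroups $U=U_0\geq U_1\geq\dots\geq U_r=1$ of $G$, with $U_1\leq\ker\nu$. For every $k\geq1$ there is a controllable WSHE with information group $\prod_{i=1}^rU_{i-1}/U_i$ whose state group maps onto $G^k$. Its state group and branch group have exactly the laws of $G$.
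\end{lemma}
\pf We may repeat the trivial group at the end of the chain as often as we wish, so assume $r\geq2$. Let
\[
\tilde G=\{(x_0U_1,\,x_{-1}U_2,\dots,x_{1-r}U_r)\;;\;x\in X\}\leq\prod_{i=1}^rG/U_i .
\]
Let $\tilde\nu$ delete the last coordinate, and let $\tilde S$ be its image. Let $\tilde\pi$ send the displayed element to $(x_{-1}U_1,\dots,x_{1-r}U_{r-1})$. This homomorphism is also onto $\tilde S$, since $X$ is shift invariant.

The displayed element lies in $\ker\tilde\pi$ exactly when $x_{-i}\in U_i$ for $1\leq i<r$. In that case $\pi(x_0)=\nu(x_{-1})=1$, so $x_0\in U_0$. Conversely, any choice of $x_{-i}\in U_i$ for $0\leq i<r$ is a finite path. Hence $\ker\tilde\pi=\prod U_{i-1}/U_i$.

Reading the displayed tuple at successive times turns an old path into a new one. Two new states come from two finite old paths, which can be joined by $L$ branches. So the new WSHE is controllable. If the chain ends in enough trivial groups, a new state records $k$ complete old branches, with $L$ others between consecutive ones. These $k$ branches can be prescribed independently, so $\tilde S$ maps onto $G^k$. Finally, $\tilde S$ and $\tilde G$ are sections of $G^r$ and map onto $G$, so their laws are those of $G$. \lqqd

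The case $U_1=1$ will be used often: without changing $U$, we can give the state group the class and the derived length of the branch group.

\section{Controllable encoders as filtered groups}

\begin{definition}
A \textbf{system} is a group $K$ with an automorphism $t$ and normal subgroups $N_k$, $k\in\Z$, such that
\[
N_{k+1}=t(N_k)\leq N_k,\qquad \bigcup_kN_k=K,\qquad \bigcap_kN_k=1,
\]
and such that the \textbf{input group} $U(K)=N_0/N_1$ is finite. It is a \textbf{$p$-system} if $K$ is nilpotent and its exponent is a power of $p$. \lqqd
\end{definition}

The $N_k$ are a base of neighborhoods of $1$ for a Hausdorff group topology. The closure of a subgroup $A$ is $\overline A=\bigcap_kAN_k$. In particular, a subgroup containing some $N_k$ is closed.

Call $A$ \textit{admissible} if it is closed, normal and $t(A)=A$. We then write $A_k=A\cap N_k$. Both $A$ and $K/A$ are systems. Their input groups are $U(A)=A_0/A_1$, regarded as a subgroup of $U(K)$, and $U(K)/U(A)$.

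\begin{lemma}\label{lem:paths}
For a controllable WSHE, let $N_k$ be the group of paths with $x_i=1$ for all $i<k$. Let $K=\bigcup N_k$ and $(tx)_i=x_{i-1}$. Then:
\begin{enumerate}
\item $K$ is a system with input group $U$, and it has exactly the laws of $G$.
\item $G$ has a series of normal subgroups whose factors are quotients of $U$.
\item Every section of $K$ that is a $p$-group is nilpotent.
\end{enumerate}
\end{lemma}
\pf The homomorphism $x\mapsto x_0$ maps $N_0$ onto $U$ with kernel $N_1$. By controllability it maps $N_{-L}$ onto $G$. Since also $K\leq G^\Z$, item 1 follows. The images of $N_1\leq N_0\leq\dots\leq N_{-L}$ give item 2, which is the familiar series of \cite{loeliger,mackenthun}.

A finitely generated subgroup of $G^\Z$ embeds in a finite power of $G$. So a finitely generated $p$-section of $K$ is a quotient of a $p$-subgroup of such a power. Its class is at most that of a Sylow $p$-subgroup of $G$, which gives item 3. \lqqd

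\begin{lemma}\label{lem:expand}
Let $B$ be admissible, and let $T\subset B_0$ generate $B_0$ modulo $B_1$. For $i\leq j$, the sets $t^i(T),\dots,t^j(T)$ generate $B_i$ modulo $B_{j+1}$. Consequently the shifts of $T$ generate a dense subgroup of $B$, and an admissible $A\leq B$ with $U(A)=U(B)$ equals $B$.
\end{lemma}
\pf The set $t^k(T)$ generates $B_k$ modulo $B_{k+1}$. Use this for $k=i,\dots,j$. For the last assertion take $T=A_0$. \lqqd

In a $p$-system put $\Lambda_0=K$, $\Lambda_{s+1}=\Lambda_s^p[\Lambda_s,K]$ and $P_s=\overline{\Lambda_s}$. These subgroups are admissible, and they are trivial for large $s$. The standard properties of the lower $p$-central series \cite[Section VIII.1]{huppert} give, by continuity,
\begin{equation}\label{eq:series}
P_{s+1}=\overline{P_s^p[P_s,K]},\qquad [P_i,P_j]\leq P_{i+j+1}.
\end{equation}
Whenever the input group of a system is cyclic, we fix $g_0\in N_0$ generating it and put $g_k=t^k(g_0)$.

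\begin{lemma}\label{lem:series}
Let $K$ be a $p$-system with $|U(K)|=p^n$. Then $P_n=1$, so $K$ has class at most $n$, and the exponent of $P_s$ divides $p^{n-s}$ for $s\leq n$. If $U(K)$ is cyclic, then moreover:
\begin{enumerate}
\item $U(P_s)$ is generated by $g_0^{p^s}$, and $P_0,\dots,P_n$ are the only admissible subgroups.
\item Let $A=P_a$, $a\leq n$, and suppose that $W=A_i/A_{j+1}$ is abelian. Then $W$ is a free $\Z_{p^{n-a}}$-module with basis $g_i^{p^a},\dots,g_j^{p^a}$. The image of $P_{a+s}\cap N_i$ in $W$ is $p^sW$.
\end{enumerate}
\end{lemma}
\pf If $P_{s+1}=P_s$, then the series is constant from there on by (\ref{eq:series}), so $P_s=1$. By Lemma \ref{lem:expand}, the groups $U(P_s)$ therefore decrease strictly until $P_s=1$. Thus $P_n=1$.

Suppose that $U(K)$ is cyclic. Each nontrivial factor $U(P_s)/U(P_{s+1})$ is cyclic of exponent $p$, which identifies $U(P_s)$. If $B$ is admissible and $U(B)$ has index $p^s$, then the first part, applied to $K/B$, gives $P_s\leq B$. Lemma \ref{lem:expand} gives equality.

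In item 2, the listed elements generate $W$ by Lemma \ref{lem:expand}. Their orders divide $p^{n-a}$ and $|W|=p^{(n-a)(j-i+1)}$, so they form a basis. The last assertion is Lemma \ref{lem:expand} for $P_{a+s}$. \lqqd

\begin{lemma}\label{lem:char}
Let $\psi_0$ be a nontrivial homomorphism from a system $K$ to an abelian group, with $\psi_0(N_0)=1$. Put $\psi_k=\psi_0\circ t^{-k}$. Then no $\psi_d$ belongs to the group generated by the $\psi_k$ with $k<d$.
\end{lemma}
\pf Let $i$ be the largest integer with $\psi_0(N_i)\neq1$. On $N_{i+d}$ the map $\psi_d$ is nontrivial, while every $\psi_k$ with $k<d$ is trivial. \lqqd

\section{The WSHE with cyclic information group}

In this section $K$ is a system whose input group is cyclic of order $m>1$, and
\[
A=\overline{K'}.
\]
Conjugation defines homomorphisms $\chi_k:K\to(\Z/m\Z)^*$ by
\[
xg_kx^{-1}\equiv g_k^{\chi_k(x)}\pmod{N_{k+1}}.
\]
We have $\chi_k=\chi_0\circ t^{-k}$. The kernel of $\chi_k$ contains $N_k$ and $K'$, so it contains $A$. Thus
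\begin{equation}\label{eq:trivial}
[A,N_k]\leq N_{k+1}.
\end{equation}
The proofs below measure how far commutation postpones the start of a path.

\subsection{Information groups of prime power order}

If $K$ is a $p$-system and $m=p^n$, then Lemma \ref{lem:series} gives $A=P_a$ with $1\leq a\leq n$. The first step of the next proof is a calculation of the kind used for powerful $p$-groups \cite{lubotzky}.

\begin{lemma}\label{lem:odd}
Let $K$ be a $p$-system with input group $\Z_{p^n}$ and $A=P_a$. If $p^a>2$, then $2a\geq n$ and $A$ is central.
\end{lemma}
\pf We will show that $n=2a+1$ is impossible. This excludes larger $n$ too, by passing to $K/P_{2a+1}$. So assume $n\leq2a+1$, and put $q=p^a$. By (\ref{eq:series}), $A$ is abelian.

For $x,y\in K$ put $c_1=[x,y]$ and $c_{k+1}=[c_k,x]$, so that $c_k\in P_{a+k-1}$. Since $A$ is abelian,
\[
[x^q,y]=\prod_{k=1}^qc_k^{\binom qk}.
\]
The $p$-adic valuation of $\binom qk$ is $a-v_p(k)$. Hence the $k$-th factor lies in $P_{2a+k-1-v_p(k)}\leq P_{2a}$. The $q$-th powers generate a dense subgroup of $A$, so
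\begin{equation}\label{eq:2a}
[A,K]\leq P_{2a}.
\end{equation}
This proves the lemma when $n\leq2a$.

Now suppose $n=2a+1$. The same estimate shows that the factors with $k\geq2$ are trivial, except possibly when $p=k=2$. In that case $a\geq2$, and (\ref{eq:2a}) puts the factor in $P_{3a-1}=1$. Using also $[x,y]=[y,x]^{-1}$, we obtain
\begin{equation}\label{eq:power}
[x^q,y]=[x,y]^q=[x,y^q].
\end{equation}
Since $[x^{pq},y]=[x^q,y]^p=1$, the subgroup $P_{a+1}$ is central. Also, each $A_i/A_k$ with $i<k$ is free over $\Z_{pq}$, so item 2 of Lemma \ref{lem:series} gives
\begin{equation}\label{eq:root}
u\in A,\quad u^q\in N_k\quad\Longrightarrow\quad u\in A_kP_{a+1}.
\end{equation}

If $A$ were central, then (\ref{eq:power}) and (\ref{eq:root}), for all $k$, would give $K'\leq P_{a+1}$, which is false. As $A$ is the union of the shifts of $A_0$, we conclude that $[A_0,K]\neq1$. Let $d\geq0$ be the largest integer with $[A_0,K]\leq N_d$. Shifting gives $[A_d,K]\leq N_{2d}$.

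For $x\in N_0$ and $y\in K$ we have $[x,y]^q=[x^q,y]\in N_d$. By (\ref{eq:root}), $[N_0,K]\leq A_dP_{a+1}$, and hence $[[N_0,K],K]\leq N_{2d}$. The three subgroups lemma gives $[K',N_0]\leq N_{2d}$, and so $[A,N_0]\leq N_{2d}$. Together with (\ref{eq:trivial}), which covers the case $d=0$, this shows that $[A,N_0]\leq N_{d+1}$.

Therefore $[x^q,y]=[x,y^q]\in N_{d+1}$ for all $x\in N_0$ and $y\in K$. These elements $x^q$ generate $A_0$ modulo $A_{d+1}$. So $[A_0,K]\leq N_{d+1}$, contrary to the choice of $d$. \lqqd

For $p^a=2$ the conclusion is false, as the dihedral examples of Section 5 show. We need a different argument. Suppose, for any system with cyclic input group, that $A$ is non-abelian. Then we can define
\begin{equation}\label{eq:dj}
d=\max\{k\;;\;[A,A_0]\leq A_k\},\qquad j=\max\{k\;;\;[A_k,A_0]\not\leq A_{d+1}\}.
\end{equation}
Indeed $d$ is finite because $[A,A_0]\neq1$, and $d\geq1$ by (\ref{eq:trivial}). Shifting gives $[A,A_k]\leq A_{k+d}$, so $j$ exists and $j\leq0<d$.

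\begin{lemma}\label{lem:two}
Every $p$-system with cyclic input group is metabelian.
\end{lemma}
\pf By Lemma \ref{lem:odd} we may assume $p=2$ and $A=P_1$. Suppose that $A$ is non-abelian. Then $\overline{A'}=P_b\neq1$, with $b\geq3$ by (\ref{eq:series}). After passing to $K/P_{b+1}$, the input group has order $2^n$ with $n\geq4$, and $1\neq A'\leq P_{n-1}$. Define $d$ and $j$ by (\ref{eq:dj}).

Put $W=A_0/A_{d+1}$. Its subgroup $A_1/A_{d+1}$ is central with cyclic quotient, so $W$ is abelian. By Lemma \ref{lem:series}, it is free over $\Z_{2^{n-1}}$ with basis $w_k=g_k^2$, $0\leq k\leq d$. Let $\rho(x)$ be the matrix of $w\mapsto xwx^{-1}$. It is lower triangular with diagonal entries $\chi_k(x)$, and it is the identity modulo $2$ because $[A_0,K]\leq P_2\cap N_0$. So we can write
\[
\rho(x)=I+2D
\]
with $D$ a lower triangular integer matrix depending on $x$. Define homomorphisms $\varepsilon_k:K\to\Z_2$ by $\chi_k\equiv1+2\varepsilon_k\pmod4$. Then $D_{kk}\equiv\varepsilon_k(x)\pmod2$.

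Let $E$ be the matrix with $Ew_0=w_d$ and $Ew_k=0$ for $k>0$. We have
\[
E^2=0,\qquad DE=D_{dd}E,\qquad ED=D_{00}E.
\]
An element $u\in A$ fixes $w_1,\dots,w_d$, and it moves $w_0$ by an element of $P_{n-1}\cap N_d$. Hence
\[
\rho(u)=I+2^{n-2}f(u)E
\]
for a homomorphism $f:A\to\Z_2$. By the definition of $j$, we have $f(A_{j+1})=0$ and $f(g_j^2)=1$. All squares lie in $A$, so we may put $Q(x)=f(x^2)$. The equation $\rho(x)^2=\rho(x^2)$ becomes
\begin{equation}\label{eq:quad}
D+D^2\equiv2^{n-4}Q(x)E\pmod{2^{n-3}}.
\end{equation}

\underline{Case $\varepsilon_0=0$.} All the $\varepsilon_k$ vanish, so $D$ has even diagonal. Thus $I+D$ is invertible modulo $2^{n-3}$, and $E(I+D)\equiv E\pmod2$. From (\ref{eq:quad}) we get $D\equiv2^{n-4}Q(x)E\pmod{2^{n-3}}$. So
\[
\rho(x)-I=2^{n-3}\bigl(Q(x)E+2F\bigr)
\]
for some integer matrix $F$. Since $E^2=0$, a product of two such matrices is divisible by $2^{2n-5}$, and hence by $2^{n-1}$. So all the $\rho(x)$ commute. The kernel of $\rho$ then contains $K'$ and $N_{d+1}$, and therefore $A$. This contradicts $f\neq0$.

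\underline{Case $\varepsilon_0\neq0$.} Put $\theta=\varepsilon_0+\varepsilon_d$, which is nonzero by Lemma \ref{lem:char}. The matrix $D$ commutes with the left side of (\ref{eq:quad}), and $DE-ED=(D_{dd}-D_{00})E$. Hence
\begin{equation}\label{eq:Qtheta}
Q(x)\theta(x)=0\qquad\mbox{for all }x\in K.
\end{equation}
As $Q(g_j)=1$, it follows that $\theta(g_j)=0$.

Write $(g_jx)^2=hx^2$, where $h=g_j\cdot xg_jx^{-1}$. Then $h\in A_j$, and $h\equiv(g_j^2)^{(1+\chi_j(x))/2}$ modulo $A_{j+1}$. Applying $f$ gives
\[
Q(g_jx)=1+\varepsilon_j(x)+Q(x).
\]
If $\theta(x)=1$, then also $\theta(g_jx)=1$. Both values of $Q$ then vanish by (\ref{eq:Qtheta}), and so $\varepsilon_j(x)=1$. The elements with $\theta(x)=1$ generate $K$, so $\varepsilon_j=\theta$. This says that $\varepsilon_d=\varepsilon_0+\varepsilon_j$ with $j\leq0<d$, contrary to Lemma \ref{lem:char}. \lqqd

\subsection{Information groups of arbitrary order}

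\begin{theorem}\label{theo:cyclic}
Consider a controllable WSHE with $U=\Z_m$.
\begin{enumerate}
\item The branch group $G$, the state group $S$ and the code $\mathcal C$ are metabelian.
\item Let $p$ be odd and let $p^n$ be the largest power of $p$ dividing $m$. Then the Sylow $p$-subgroups of $G$ and $S$ satisfy the laws
\begin{equation}\label{eq:laws}
x^{p^n}=1,\qquad [x,y]^{p^{\lfloor n/2\rfloor}}=1,\qquad [[x,y],z]=1.
\end{equation}
\end{enumerate}
\end{theorem}
\pf Let $K$ be the system of Lemma \ref{lem:paths}. By item 2 of that lemma, $G$ is supersolvable.

1. The commutator subgroup of a supersolvable group is nilpotent. Hence $A\leq(G')^\Z$ is nilpotent of finite exponent, and it is the direct product of its primary components. Suppose that its $p$-component is non-abelian, where now $p$ is any prime. The product of the other components is admissible. After factoring it out, $A=\overline{K'}$ is a non-abelian $p$-group.

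Define $d$ and $j$ by (\ref{eq:dj}). By (\ref{eq:trivial}), $A$ acts trivially on $A_d/A_{d+1}$. So commutation induces a nonzero bilinear map of cyclic $p$-groups
\[
A_j/A_{j+1}\times A_0/A_1\longrightarrow A_d/A_{d+1}.
\]
It commutes with conjugation by $K$, which gives $\chi_d\equiv\chi_j\chi_0\pmod p$. By Lemma \ref{lem:char}, every $\chi_k$ is trivial modulo $p$.

Let $y\in K$ have order $h$ prime to $p$. A unit congruent to $1$ modulo $p$ acts on a cyclic $p$-group with $p$-power order, so $y$ centralizes every $A_k/A_{k+1}$. An automorphism of order prime to $p$ of a finite $p$-group is trivial if it is trivial on the factors of a normal series \cite[Theorem 5.3.2]{gorenstein}. Thus $y$ centralizes every $A_i/A_k$, and hence $A$. For $x\in K$ we now have $[x,y]^h=[x,y^h]=1$. Since $[x,y]$ lies in the $p$-group $A$, it is trivial. So $y$ is central.

Because $K/A$ is abelian, the elements of $p$-power order form a subgroup $R$, which is admissible. Every element of $K$ is the product of an element of $R$ and a central element, so $K'=R'$. By item 3 of Lemma \ref{lem:paths}, $R$ is a $p$-system, and its input group is cyclic. By Lemma \ref{lem:two}, $K'$ is abelian. So is its closure $A$, a contradiction. Hence the original $K$ is metabelian, and so are $G$, $S$ and $\mathcal C$.

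2. A supersolvable group has normal Hall subgroups $H\geq H_1$ for the primes $\geq p$ and the primes $>p$, respectively. The quotient $H/H_1$ is isomorphic to a Sylow $p$-subgroup of $G$. The subgroups $B=K\cap H^\Z$ and $C=K\cap H_1^\Z$ are admissible, and $B/C$ is a $p$-system with cyclic input group of order dividing $p^n$. By Lemmas \ref{lem:series} and \ref{lem:odd}, it satisfies (\ref{eq:laws}).

If $x\in K$ and $x_0\in H$, then $x^{[G:H]}\in B$, and $x_0^{[G:H]}$ generates $\langle x_0\rangle$. So $B/C$ maps onto $H/H_1$. The laws pass to $H/H_1$ and to the Sylow $p$-subgroups of $S$. \lqqd

\section{Sharpness of the bounds}

We first determine the information groups for which the prime order theorem persists.

\begin{theorem}\label{theo:abelian}
Let $U$ be a finite group. All controllable WSHEs with information group $U$ have abelian state group if and only if $U\cong\Z_m$ with $\gcd(m,\varphi(m))=1$. In that case every such state group has the form $\bigoplus_{p\mid m}\Z_p^{j_p}$ with $j_p\geq0$.
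\end{theorem}
\pf Let $U=\Z_m$ with $\gcd(m,\varphi(m))=1$. Each factor of the series in Lemma \ref{lem:paths} has an automorphism group of order dividing $\varphi(m)$, which is prime to $|G|$. So the series is central, and $G$ and $K$ are nilpotent. As $m$ is squarefree, each primary component of $K$ is a $p$-system with input group of order at most $p$. It is elementary abelian by Lemma \ref{lem:series}.

For every other $U$ it suffices, by Lemma \ref{lem:delay}, to find a non-abelian branch group. If $U$ is non-abelian, take $G=U$ and $S=1$. If $U$ is abelian, some prime $p$ divides both $|U|$ and $|\mathrm{Aut}(U)|$. For cyclic $U$ this is the hypothesis, and a non-cyclic abelian $p$-group has an automorphism of order $p$. Choose $\alpha$ of order $p$. It fixes a nonzero element $\tau$ of the nontrivial $p$-group $\mathrm{Hom}(U,\Z_p)$, so Example \ref{ex:semi} applies. \lqqd

In particular, the largest derived length for $U=\Z_m$ is exactly two whenever $\gcd(m,\varphi(m))>1$. Next we show that no law can be added to (\ref{eq:laws}).

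\begin{theorem}\label{theo:sections}
Let $p$ be odd and $n\geq1$. A finite group is a section of the state group of some controllable WSHE with $U=\Z_{p^n}$ if and only if it satisfies the laws (\ref{eq:laws}).
\end{theorem}
\pf The state group is a $p$-group by Lemma \ref{lem:paths}, so necessity follows from Theorem \ref{theo:cyclic}.

Put $e=\lfloor n/2\rfloor$. In Example \ref{ex:semi} take $h=p^e$, let $\alpha$ be multiplication by $1+p^{n-e}$, and let $\tau$ be reduction modulo $p^e$. The required conditions hold because $n-e\geq e$. The group $G$ satisfies (\ref{eq:laws}), and it has an element of order $p^n$ and a commutator of order $p^e$.

Modulo the third law, every word has the form $\prod_ix_i^{a_i}\prod_{i<j}[x_i,x_j]^{b_{ij}}$. Suppose that this word is a law of $G$. Setting all variables but one equal to $1$ gives $p^n\mid a_i$. Setting all but two equal to $1$ then gives $p^e\mid b_{ij}$. So every law of $G$ follows from (\ref{eq:laws}). A finite group satisfying all the laws of a finite group $G$ is a section of some finite power $G^k$ \cite[Chapter 1]{neumann}. By Lemma \ref{lem:delay}, $G^k$ is a quotient of a state group with the same $U$. \lqqd

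\begin{theorem}\label{theo:class}
Let $|U|=p^n$, $n\geq1$. Let $c(U)$ and $\delta(U)$ be the largest nilpotency class and the largest derived length of the state group of a controllable WSHE with information group $U$. Then $c(U)\leq n$ and $\delta(U)\leq\lfloor\log_2n\rfloor+1$. Moreover:
\begin{enumerate}
\item Both bounds are attained for $U=\Z_p^n$.
\item If $p=2$, then $c(U)=n$ for every abelian $U$, including $\Z_{2^n}$.
\item If $p$ is odd and $U$ is abelian, then $c(U)\leq2$ if and only if $U$ is cyclic or $U\cong\Z_p^2$. For $n\geq2$ these groups have $c(U)=2$.
\end{enumerate}
\end{theorem}
\pf Lemmas \ref{lem:paths} and \ref{lem:series} give class at most $n$. The $k$-th derived subgroup lies in the $2^k$-th term of the lower central series, which gives the second bound. For the lower bounds it suffices, by Lemma \ref{lem:delay}, to construct branch groups.

1. Use Example \ref{ex:ut}.

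2. Apply Example \ref{ex:semi} to $\Z_{2^n}$ with $\alpha=-1$, $h=2$ and $\tau$ the parity. Then $G$ is dihedral of order $2^{n+1}$ and has class $n$. Given $U=\bigoplus_{i=1}^r\Z_{2^{n_i}}$ with all $n_i\geq1$, apply Lemma \ref{lem:delay} to the subgroups $2^{n_1+\dots+n_i}\Z_{2^n}$.

3. The upper bounds have been proved, and Theorem \ref{theo:abelian} gives $c(U)\geq2$ for $n\geq2$. Item 1 settles $\Z_p^n$ with $n\geq3$. Every remaining $U$ has a direct summand $\langle u\rangle\oplus\langle v\rangle$, where $u$ and $v$ have orders $p^a$ and $p^b$, with $a\geq b\geq1$ and $a\geq2$. Define an endomorphism $T$, zero on a complement, and an integer $h$ by
\[
\begin{array}{llll}
Tu=v,&Tv=p^{a-1}u,&h=p,&\mbox{if }b=1,\\
Tu=v,&Tv=pv,&h=p^b,&\mbox{if }b\geq2.
\end{array}
\]
In the first case $pT=T^3=0$. In the second, $T^2=pT$ and $p^bT=0$. In both cases the binomial theorem gives $(1+T)^h=1$, and $T^2u\neq0$. Let $\tau$ be the coefficient of $u$ modulo $h$, so that $\tau T=0$. Example \ref{ex:semi} with $\alpha=1+T$ has class at least three. \lqqd

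The last theorem shows that cyclicity cannot be dropped from Theorem \ref{theo:cyclic}. It also shows that Example \ref{ex:ut}, whose derived length is logarithmic in the number of generators of $U$, is far from extremal in that respect.

\begin{theorem}\label{theo:rank}
There is a controllable WSHE with $U=\Z_5\oplus\Z_{30}$ whose state group has derived length three. For every odd $p$ and every $d\geq1$, there is a controllable WSHE with
\[
U=\bigoplus_{i=0}^{d-1}\bigl(\Z_{p^{2^i}}\bigr)^3
\]
whose state group has derived length $d$.
\end{theorem}
\pf Let $H$ be a finite solvable group. Apply Lemma \ref{lem:delay} to the encoder with $G=H$ and $S=1$, using the derived series of $H$. The new information group is the direct sum of the derived factors, and the new state group has the derived length of $H$.

For the first assertion take $H=V\rtimes\mathrm{Sym}(3)$, where $V$ is the plane of vectors in $\Z_5^3$ with coordinate sum zero. The derived factors are $\Z_2$, $\Z_3$ and $\Z_5^2$.

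For the second, let $\Gamma_a$ be the group of matrices in $SL_2(\Z/p^{2^d}\Z)$ congruent to $I$ modulo $p^a$. If $2a\leq2^d$, the map $I+p^aB\mapsto B$ identifies $\Gamma_a/\Gamma_{2a}$ with the additive group of matrices of trace zero modulo $p^a$, which is $(\Z_{p^a})^3$. For $a,b\geq1$,
\[
[I+p^aB,\,I+p^bC]\equiv I+p^{a+b}(BC-CB)\pmod{p^{a+b+1}}.
\]
For odd $p$, the matrices of trace zero over $\Z_p$ are spanned by their brackets. Hence $\Gamma_a'$ covers every factor $\Gamma_c/\Gamma_{c+1}$ with $2a\leq c<2^d$, and so $\Gamma_a'=\Gamma_{2a}$. Take $H=\Gamma_1$, whose derived series is $\Gamma_1>\Gamma_2>\Gamma_4>\dots>\Gamma_{2^d}=1$. \lqqd

The second information group has order $p^{3(2^d-1)}$. By Theorem \ref{theo:class}, no controllable encoder with this information group has derived length greater than $d+2$.

\section{Conclusions}

For controllable encoders, the commutativity forced by an information group of prime order extends exactly to the groups $\Z_m$ with $\gcd(m,\varphi(m))=1$. Every other cyclic group allows derived length two and no more. For the prime power members of the two families proposed in \cite{arpasi}, with $n\geq2$, the exact maxima are as follows.
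\[
\begin{array}{l|c|c}
U&\mbox{class}&\mbox{derived length}\\ \hline
\Z_{p^n},\ p\mbox{ odd}&2&2\\
\Z_{2^n}&n&2\\
\Z_p^n&n&\lfloor\log_2n\rfloor+1
\end{array}
\]

Two problems remain open here. The first is to find $c(U)$ for every abelian $p$-group with $p$ odd. The second concerns the supremum $\Delta(r)$ of the derived lengths of controllable encoders whose information group is abelian with $r$ generators. We have shown that $\Delta(1)=2$, $\Delta(2)\geq3$ and $\Delta(r)\geq\lfloor r/3\rfloor$. We have not proved that $\Delta(r)$ is finite for any $r\geq2$.

\begin{thebibliography}{99}
\bibitem{trott} G. D. Forney Jr. and M. D. Trott. The dynamics of group codes: state spaces, trellis diagrams, and canonical encoders. \textit{IEEE Trans. Inform. Theory}, 39:1491--1513, 1993.
\bibitem{loeliger} H.-A. Loeliger and T. Mittelholzer. Convolutional codes over groups. \textit{IEEE Trans. Inform. Theory}, 42:1660--1686, 1996.
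\bibitem{arpasi} J. P. Arpasi. On the control of abelian group codes with information group of prime order. arXiv:1208.0805, 2012.
\bibitem{arpasi11} J. P. Arpasi. On the uncontrollability of nonabelian group codes with uncoded group $\Z_p$. \textit{Mathematical Problems in Engineering}, Article ID 783516, 2011.
\bibitem{kitchens} B. Kitchens. Expansive dynamics on zero-dimensional groups. \textit{Ergodic Theory Dynam. Systems}, 7:249--261, 1987.
\bibitem{mackenthun} K. M. Mackenthun Jr. On strongly controllable group codes and mixing group shifts: solvable groups, translation nets, and algorithms. arXiv:0802.2723, 2008.
\bibitem{gw2} H. Gl\"ockner and G. A. Willis. Locally pro-$p$ contraction groups are nilpotent. arXiv:2006.10999, 2020.
\bibitem{gw1} H. Gl\"ockner and G. A. Willis. Decompositions of locally compact contraction groups, series and extensions. arXiv:1804.01267, 2018.
\bibitem{lind} D. Lind and B. Marcus. \textit{An Introduction to Symbolic Dynamics and Coding}. Cambridge University Press, 1995.
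\bibitem{huppert} B. Huppert and N. Blackburn. \textit{Finite Groups II}. Springer, 1982.
\bibitem{lubotzky} A. Lubotzky and A. Mann. Powerful $p$-groups. I. Finite groups. \textit{J. Algebra}, 105:484--505, 1987.
\bibitem{gorenstein} D. Gorenstein. \textit{Finite Groups}. Harper and Row, 1968.
\bibitem{neumann} H. Neumann. \textit{Varieties of Groups}. Springer, 1967.
\end{thebibliography}

\end{document}
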